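\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Iteration Complexity of Distributed Trilevel Zeroth Order Learning:\\ Matching Bounds at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DTZO framework of Jiao, Yang and Jian reduces distributed black-box trilevel learning to a penalty function $F$, and bounds the number of iterations needed for $\|\nabla F\|^2\le\epsilon$ by $\mathcal O(d^6/\epsilon^2)$. Here $d$ is the total dimension of the three levels. We determine the optimal rate. With smoothness $L$, initial gap $\Delta$, and $b$ function values per worker and iteration, $\Theta(\lceil d/b\rceil L\Delta/\epsilon)$ iterations are necessary and sufficient. The $N$ workers need $\Theta(NdL\Delta/\epsilon)$ values in total. This holds for all $N$ and all $b\le 2^{d/2}$, once $d$ and $L\Delta/\epsilon$ exceed absolute constants. The upper bound uses classical tools, and the main contribution is the lower bound. Even for one worker, a tight joint bound in dimension and accuracy was previously known only when $d$ grows faster than $L\Delta/\epsilon$. Our bound needs no relation between the two. It also covers randomized algorithms that observe directional derivatives, a case left open in recent work. The proof nests hard instances to arbitrary depth in a fixed set of coordinates, with bounded total loss.
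\end{abstract}

\section{Introduction}

Trilevel learning (TLL) models tasks with three nested decisions, such as tuning the hyperparameters of an adversarially trained model \cite{sato,afto}. With data held by $N$ workers, it takes the form
\begin{equation}\label{eq:tll}
\begin{array}{l}
\min\ \sum_{j=1}^N f_{1,j}(x_1,x_2,x_3)\\[1mm]
\text{s.t. } x_2=\arg\min_{x_2'}\sum_{j=1}^N f_{2,j}(x_1,x_2',x_3)\\[1mm]
\qquad\text{s.t. } x_3=\arg\min_{x_3'}\sum_{j=1}^N f_{3,j}(x_1,x_2',x_3'),
\end{array}
\end{equation}
where $x_i\in\R^{d_i}$ and $d=d_1+d_2+d_3$. Jiao, Yang and Jian \cite{dtzo} treat the case in which every objective is a black box. Their method, DTZO, spends $T_1$ iterations replacing the two lower levels by cuts, and then minimizes a penalty function $F$. Their main theorem bounds the time to reach $\|\nabla F\|^2\le\epsilon$ by $T_1+\mathcal O(\sum_i d_i^6/\epsilon^2)$ iterations. We ask for the best possible bound in that theorem.

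\textbf{Difficulty of determining the optimal rate.} Write $\Gamma=L\Delta/\epsilon$. Gradient descent takes $\mathcal O(\Gamma)$ steps, and a gradient can be estimated from $d+1$ values, so $d\Gamma$ is the natural target. The difficulty is to show that the two costs must multiply. Xia and Yuan \cite{xia} proved this for a single function when $d\gtrsim\Gamma\log\Gamma$. For a model of given size, that condition fails as $\epsilon\to0$. Lower bounds for gradient oracles do hold in fixed dimension \cite{ou,seven}, but they cannot contain the factor $d$. At high accuracy, a factor as large as $d$ therefore remained undetermined. Our contributions are as follows.

\textbf{1.} We reduce the iteration complexity in \cite{dtzo} to $T_1+\mathcal O(dL\Delta/\epsilon)$, under weaker assumptions and with the same number of function values per iteration. The guarantee is deterministic, and $L$ need not account for the penalty terms.

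\textbf{2.} We prove a matching lower bound for all randomized algorithms, with a dimension threshold that does not depend on the accuracy. It gives the optimal trade-off between iterations and batch size, and the optimal total number of queries for $N$ workers.

\textbf{3.} The lower bound persists when queries also return directional derivatives. Peng, Tang and Jia \cite{peng} proved such a bound for deterministic algorithms in high dimension and left the randomized case open.

\section{Related Work}

\subsection{Distributed Zeroth Order Optimization}
For one smooth nonconvex function with exact values, the $\mathcal O(d\Gamma)$ query bound is classical \cite{ns}. See \cite{gl} for the stochastic case and \cite{fang,qiu} for federated single-level and bilevel methods. Our algorithm combines forward differences with the composite gradient step \cite{composite}. We claim no novelty for either ingredient.

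\subsection{Trilevel Learning}
Hypergradient methods for TLL appear in \cite{sato,gkv}, and a distributed cutting plane method in \cite{afto}. A recent cut-based method reaches Pareto stationarity in $\mathcal O(1/\epsilon)$ iterations for any number of levels \cite{fpll}. All of these use derivatives. We keep the derivative-free formulation and the stationarity measure of \cite{dtzo}.

\subsection{Lower Bounds for Finding Stationary Points}
Carmon et al.\ \cite{carmon} proved that $\Omega(\Gamma)$ gradient queries are necessary in high dimension, and parallel queries are studied in \cite{bm,zhou}. Ou \cite{ou} proves $\widetilde\Omega(\Gamma)$ for gradient queries in each fixed dimension $d\ge6$, with smaller exponents in dimensions three to five. The preprint \cite{seven} shows that gradient descent is optimal for $d\ge7$. Thus the accuracy exponent in constant dimension is known, with far smaller thresholds than ours. We use no result of these two papers and have not compared their constructions with ours.

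The closest work is \cite{xia}, which couples a chain of stages to a workspace that hides a new direction at each stage. It adds up the costs by simulating prefixes of the chain. For stochastic oracles it also nests instances, and its bounds that are linear in $\Delta$ have constants depending on the nesting depth. Our proof shares this general plan. It also uses a hidden valley running against a background slope, an idea from continuous local search \cite{vavasis,hy,bm,hz}. What we add is a nesting step whose losses are summable and whose coordinates can be reused. Table~\ref{tab} compares the joint lower bounds.

\begin{table}[h]\centering\small
\caption{Lower bounds that multiply dimension and accuracy, with $\Gamma=L\Delta/\epsilon$.}\label{tab}
\begin{tabular}{lllll}\toprule
 & Algorithms & Oracle & Dimension & Bound\\\midrule
\cite{xia} & randomized & values & $d\gtrsim\Gamma\log\Gamma$ & $\Omega(d\Gamma)$ queries\\
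\cite{peng} & deterministic & values, directional derivatives & $d/\log(ed)\ge\Gamma$ & $\Omega(d\Gamma)$ queries\\
Here & randomized & values, directional derivatives & $d\ge$ constant & $\Omega(Nd\Gamma)$ queries\\
 & & & & $\Omega(\lceil d/b\rceil\Gamma)$ iterations\\\bottomrule
\end{tabular}
\end{table}

\section{Distributed Trilevel Zeroth Order Learning}

\subsection{The Penalized Approximation}
Worker $j$ holds local variables $\mathbf x_j=(x_{1,j},x_{2,j},x_{3,j})\in\R^d$, and the master holds $z_i\in\R^{d_i}$ for $i=1,2,3$. Let $w\in\R^{(N+1)d}$ collect all of them. After iteration $T_1$ the cuts of DTZO no longer change, and \eqref{eq:tll} has been replaced by the minimization of
\begin{equation}\label{eq:F}
F(w)=\sum_{j=1}^N f_{1,j}(\mathbf x_j)+P(w),\qquad
P(w)=\sum_{j=1}^N\phi_j\|x_{1,j}-z_1\|^2+\sum_l\lambda_l\max\{h_l^{\rm out}(w)-\varepsilon_{\rm out},0\}^2 .
\end{equation}
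The weights $\phi_j,\lambda_l$ are positive. The cuts $h^{\rm out}_l$ form a finite, possibly empty, family of quadratics. Hence $P$ is nonnegative, continuously differentiable, and known to the master. We leave the first $T_1$ iterations unchanged and write $w^0$ for the point they produce.

\subsection{Zeroth Order Distributed Algorithm}\label{sec:alg}
Split $F=\Phi+P_0$, where $\nabla\Phi$ is $L$-Lipschitz and $P_0$ is either $0$ or $P$ (see Assumption~\ref{as:2}). Put $\mu=\sqrt\epsilon/(12L\sqrt{(N+1)d})$. Epoch $k=0,1,\dots$ runs as follows.

\textbf{In Worker $j$.} The worker receives $\mathbf x_j^k$. It evaluates $f_{1,j}$ at this point and at its $d$ coordinate shifts by $\mu$, making at most $b$ evaluations per iteration. It returns the $d+1$ values.

\textbf{In Master.} From these values and the known function $P$, the master forms the vector $G^k$ of forward differences of $\Phi$ at $w^k$, with step $\mu$, in all $(N+1)d$ coordinates. It sets
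\[
m_k(w)=\ip{G^k}{w-w^k}+L\|w-w^k\|^2+P_0(w)
\]
and picks any $w^{k+1}$ such that
\begin{equation}\label{eq:master}
m_k(w^{k+1})\le m_k(w^k),\qquad \|\nabla m_k(w^{k+1})\|\le\sqrt\epsilon/4 .
\end{equation}
If $\|w^{k+1}-w^k\|\le\sqrt\epsilon/(6L)$, it stops and outputs $w^{k+1}$.

For $P_0=0$, the point $w^k-G^k/(2L)$ satisfies \eqref{eq:master}. For $P_0=P$, the function $m_k$ is explicit and coercive, so gradient descent with backtracking finds a suitable point without queries or communication.

\section{Theoretical Analysis}

\begin{definition}\textbf{($\epsilon$-Stationary Point)}
As in \cite{dtzo}, a point $w$ is $\epsilon$-stationary if $\|\nabla F(w)\|^2\le\epsilon$.
\end{definition}

\begin{definition}\label{def:model}\textbf{(Queries and Iterations)}
A query to a function $f$ is a pair $(x,\theta)$. Its answer consists of the exact numbers $f(x)$ and $\ip{\nabla f(x)}{\theta}$. A value query has $\theta=0$. In one iteration, or round, each worker answers at most $b$ queries. The queries and the final output may be arbitrary measurable functions of a random seed and of all answers from earlier iterations.
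\end{definition}

After its cuts are fixed, DTZO fits this model with $b=4$ value queries.

\begin{assumption}\label{as:1}\textbf{(Bounded Gap)} $F(w^0)-\inf F\le\Delta$.\end{assumption}

\begin{assumption}\label{as:2}\textbf{($L$-smoothness)} Either (a) $\nabla F$ is $L$-Lipschitz, and we take $P_0=0$; or (b) every $\nabla f_{1,j}$ is $L$-Lipschitz, and we take $P_0=P$.\end{assumption}

The hypotheses of \cite{dtzo} give alternative (a) and a finite $\Delta$. We do not need their bounded domain.

\begin{theorem}\label{th:1}\textbf{(Iteration Complexity)}
Under Assumptions \ref{as:1} and \ref{as:2}, the algorithm of Sec.~\ref{sec:alg} outputs an $\epsilon$-stationary point after
\[
T(\epsilon)\le T_1+\Big\lceil\frac{d+1}{b}\Big\rceil\Big(\frac{144L\Delta}{\epsilon}+1\Big)
\]
iterations. After iteration $T_1$ it makes at most $N(d+1)(144L\Delta/\epsilon+1)$ queries, all of them value queries.
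\end{theorem}

\begin{theorem}\label{th:2}\textbf{(Communication Complexity)}
Under the same assumptions, the algorithm transmits at most $N(2d+1)(144L\Delta/\epsilon+1)$ scalars after iteration $T_1$.
\end{theorem}

\begin{theorem}\label{th:3}\textbf{(Matching Lower Bound)}
There are absolute constants $c,C>0$ with the following property. Let $N\ge1$, $d\ge2\cdot10^4$, $1\le b\le2^{d/2}$ and $L\Delta/\epsilon\ge C$. Consider a randomized algorithm that knows $P$ and either
\begin{itemize}
\item[(i)] runs for at most $c\lceil d/b\rceil L\Delta/\epsilon$ iterations, or
\item[(ii)] makes at most $cNdL\Delta/\epsilon$ queries in total, allocated adaptively among the workers.
\end{itemize}
Then there is an instance of \eqref{eq:F} on which its output is $\epsilon$-stationary with probability at most $1/6$. The instance satisfies Assumption~\ref{as:1} with $w^0=0$ and both alternatives of Assumption~\ref{as:2}.
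\end{theorem}

\begin{corollary}\label{cor}\textbf{(A Single Function)}
Let $n\ge10^4$ and $L\Delta/\epsilon\ge C$. Over all $f:\R^n\to\R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, finding a point with $\|\nabla f\|^2\le\epsilon$ has query complexity $\Theta(nL\Delta/\epsilon)$. This holds for deterministic algorithms and for randomized ones with success probability $1/2$, with or without directional derivatives.
\end{corollary}

Theorems \ref{th:1} and \ref{th:2} are proved in Appendix~\ref{app:A}. Theorem~\ref{th:3} and Corollary~\ref{cor} are proved in Appendices \ref{app:B}--\ref{app:D}.

\textbf{\underline{Discussion:}} For $b=4$, Theorem~\ref{th:1} replaces $d^6/\epsilon^2$ by $d/\epsilon$, and Theorem~\ref{th:3} shows that no method can gain more than a further constant factor. Larger batches give a linear speedup until $b$ is of order $d$. Beyond that, even exponentially large batches do not help. Under alternative (b), the penalty weights affect the number of iterations only through $\Delta$. By contrast, the smoothness constant of $F$ used in \cite{dtzo} is at least $2\sum_j\phi_j$ when there are no cuts.

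As in \cite{dtzo}, stationarity refers to $F$ rather than to the nested problem \eqref{eq:tll}. The lower bound is a worst case over all instances of \eqref{eq:F}. Our hard instances have no cuts, and their consensus weights are small if $d_1>d_2+d_3$. The constants in Theorem~\ref{th:3} are not optimized and are far from practical. We do not claim that Theorem~\ref{th:2} is optimal.

\section{Conclusion}
Above an absolute dimension threshold, the stationarity problem underlying DTZO has iteration complexity $\Theta(\lceil d/b\rceil L\Delta/\epsilon)$ and total query complexity $\Theta(NdL\Delta/\epsilon)$, however small $\epsilon$ is. Faster rates require assumptions beyond smoothness and a bounded gap. The optimal communication cost and the smallest valid threshold are left for future work.

\appendix
\section*{Appendix}
Appendix~\ref{app:A} proves the upper bounds. Appendix~\ref{app:B} derives the lower bounds from one hard random function. Appendix~\ref{app:C} builds that function by repeated use of a nesting lemma, which is proved in Appendix~\ref{app:D}.

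\section{Proofs of Theorems \ref{th:1} and \ref{th:2}}\label{app:A}
Each forward difference has error at most $L\mu/2$, so $\|G^k-\nabla\Phi(w^k)\|\le\sqrt\epsilon/24$. Let $D_k=\|w^{k+1}-w^k\|$. The identity
\[
\nabla F(w^{k+1})=\nabla m_k(w^{k+1})-2L(w^{k+1}-w^k)+\nabla\Phi(w^{k+1})-G^k
\]
gives $\|\nabla F(w^{k+1})\|\le\sqrt\epsilon/4+3LD_k+\sqrt\epsilon/24$. This is below $\sqrt\epsilon$ when the algorithm stops.

If it does not stop, then $\sqrt\epsilon/24<LD_k/4$. Smoothness of $\Phi$ and the first condition in \eqref{eq:master} give
\[
F(w^{k+1})-F(w^k)\le\frac{\sqrt\epsilon}{24}D_k-\frac L2D_k^2\le-\frac L4D_k^2\le-\frac{\epsilon}{144L}.
\]
So there are at most $144L\Delta/\epsilon+1$ epochs. Each uses $\lceil(d+1)/b\rceil$ iterations, $N(d+1)$ values, and $N(2d+1)$ transmitted scalars. \hfill$\square$

\section{Proof of Theorem \ref{th:3}}\label{app:B}

\begin{proposition}\label{prop}
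There are absolute constants $W_*,c_1>0$ with the following property. For $n\ge10^4$, $1\le b\le2^n$ and $W\ge W_*$, there are a random function $h:\R^n\to\R$ and an integer $t\ge c_1\lceil n/b\rceil W$ such that:
\begin{itemize}
\item[(a)] $\nabla h$ is $2$-Lipschitz and $h(0)-\inf h\le W$;
\item[(b)] $\ip{\nabla h(y)}{y}\ge\|y\|-102W^{3/2}$ for all $y$;
\item[(c)] for every algorithm making at most $b$ queries per round, the probability of querying a point with $\|\nabla h\|<1/4$ within $t/2$ rounds is at most $1/25$.
\end{itemize}
\end{proposition}

\textbf{The instance.} Let $n=\max\{d_1,d_2+d_3\}\ge d/2$. Let $\tilde x_j\in\R^n$ be $x_{1,j}$ if $d_1>d_2+d_3$, and $(x_{2,j},x_{3,j})$ otherwise. Set
\[
\gamma=24\sqrt{\epsilon/N},\qquad W=\frac{L\Delta}{2304\,\epsilon},\qquad
f_{1,j}(\mathbf x_j)=\frac{4\gamma^2}{L}\,h_j\Big(\frac{L\tilde x_j}{4\gamma}\Big),
\]
where $h_1,\dots,h_N$ are independent copies of $h$. Take no cuts, and take all $\phi_j$ equal to some $\phi\in(0,L/(4N+4)]$. The lower-level objectives are fixed and carry no information about the $h_j$. Both $\sum_jf_{1,j}$ and $P$ have $(L/2)$-Lipschitz gradients. Also $F(0)-\inf F\le4N\gamma^2W/L=\Delta$.

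\textbf{Stationarity forces small local gradients.} We claim that every $\epsilon$-stationary point satisfies
\begin{equation}\label{eq:local}
\textstyle\sum_j\|\nabla f_{1,j}(\mathbf x_j)\|^2\le16\epsilon .
\end{equation}
If $\tilde x_j=(x_{2,j},x_{3,j})$, this is immediate, since $P$ does not involve these variables.

Otherwise put $\Xi^2=\sum_j\|x_{1,j}-z_1\|^2$ and $\tilde w=(\{x_{1,j}\},z_1)$. Since $N\|z_1\|\le\sum_j\|x_{1,j}\|+\sqrt N\,\Xi$, we have
\[
\textstyle\|\tilde w\|\le\Xi+\sqrt{N+1}\,\|z_1\|\le(1+\sqrt2)\,\Xi+\sqrt{2/N}\sum_j\|x_{1,j}\| .
\]
By (b), there is a deterministic number $A$, independent of $\phi$, such that
\[
\textstyle\sqrt\epsilon\,\|\tilde w\|\ge\ip{\nabla_{\tilde w}F}{\tilde w}\ge\gamma\sum_j\|x_{1,j}\|-A+2\phi\,\Xi^2 .
\]
Together these give $2\phi\,\Xi^2\le(1+\sqrt2)\sqrt\epsilon\,\Xi+A$. Hence $2\phi\,\Xi\le(1+\sqrt2)\sqrt\epsilon+\sqrt{2\phi A}$, which is at most $3\sqrt\epsilon$ once $\phi$ is fixed small enough. The gradient of $P$ in the local variables has norm $2\phi\,\Xi$, so \eqref{eq:local} follows.

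\textbf{Counting.} Call worker $j$ \emph{solved} if $\|\nabla h_j\|<1/4$ at its rescaled output. An unsolved worker contributes at least $\gamma^2/16=36\epsilon/N$ to \eqref{eq:local}. So an $\epsilon$-stationary output solves at least $N/2$ workers.

Append the output as one last query to each worker. Conditional on the seed and on the other functions, the queries to worker $j$ form an algorithm for $h_j$, so (c) applies. We choose $C$ large enough that $W\ge W_*$ and $t\ge4$.

For (i), suppose there are at most $t/2-1$ iterations. Each worker is then solved with probability at most $1/25$. By Markov's inequality, the success probability is at most $2/25$.

For (ii), use Proposition~\ref{prop} with $b=1$, treating each query to a worker as its own round. Suppose there are at most $N(t/2-1)/4$ queries in total. Then at most $N/4$ workers receive more than $t/2-1$ of them. Success therefore requires at least $N/4$ workers to be solved within $t/2$ of their own queries. This has probability at most $4/25<1/6$.

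Averaging over the $h_j$ gives a fixed instance in each case. The same scaling with $N=1$ and no penalty gives the lower bound in Corollary~\ref{cor}. The argument of Appendix~\ref{app:A} gives its upper bound. \hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{app:C}

From here on, notation is independent of the main text. The letter $C$ denotes absolute constants that do not depend on $W_*$, and $W_*$ is a sufficiently large absolute constant.

Let $\sigma(v)=\sin^2(\pi v/2)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Its derivative is Lipschitz, and everywhere
\begin{equation}\label{eq:sigma}
\sigma'=\pi\sqrt{\sigma(1-\sigma)}\ge\sigma(1-\sigma).
\end{equation}
Let $\psi_a(v)=\|v\|^2/(2a)$ for $\|v\|\le a$, and $\psi_a(v)=\|v\|-a/2$ otherwise. Its gradient $v/\max\{a,\|v\|\}$ is $(1/a)$-Lipschitz.

Put $m=\lfloor n/66\rfloor-1$. Split $y\in\R^n$ into blocks $y_0,y_1,\dots,y_{33}$, where $y_1,\dots,y_{33}\in\R^{m+1}$ and $y_0$ has the remaining dimension $n_0\ge n/2$.

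\begin{definition}\textbf{(Puzzle)}
Let $W\ge W_*$ and $\delta=W^{-1/64}$. A $(W,t,\eta)$-puzzle consists of a deterministic function $q(y)=\sum_{j=0}^{33}\psi_{a_j}(y_j)$, a fixed \emph{top block} $u$, and a random pair of functions $g(y)$, $\bar g(u)$. Its \emph{target} is the open set $\{g<-(1-2\delta)W\}$. We require the following, with (P1)--(P3) holding for every realization.
\begin{itemize}
\item[(P1)] $-W\le g\le\bar g\le0$, both gradients are $(1+\eta)$-Lipschitz, and $g=\bar g$ on the target.
\item[(P2)] If $\|\nabla(q+g)\|<1/4$ at a point, then $g\le-(1-\delta)W$ there.
\item[(P3)] If $\|\nabla_u(q+\bar g)\|<1/2$ at a point, then $\bar g\le-(1-\delta)W$ there.
\item[(P4)] For every deterministic algorithm making at most $b$ queries to $g$ per round, the first round $\tau$ with a query in the target satisfies $\E\min\{\tau,t\}\ge(1-\eta)t$.
\end{itemize}
Block $j$ has \emph{reach} $D$ if, in every realization, $\nabla_{y_j}g=\nabla_{y_j}\bar g=0$ whenever $\|y_j\|\ge D$.
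\end{definition}

The function $\bar g$ is an unlocked version of $g$: it leads to the target using the top block alone. For $\eta\le1$, (P1) and the descent lemma give
\begin{equation}\label{eq:grad}
\|\nabla g\|,\ \|\nabla\bar g\|\le2\sqrt W .
\end{equation}

\begin{lemma}\label{lem:base}\textbf{(Base Puzzle)}
For $W\ge W_*$ there is a $(W,\lceil n_0/(400b)\rceil,1/100)$-puzzle with top block $y_0$ and all $a_j=\sqrt W$. Block $0$ has reach $W$, and the other blocks have reach $0$.
\end{lemma}

\noindent\emph{Proof.} Let $A=10\sqrt W$, and draw $v$ uniformly from the sphere of radius $A$ in $\R^{n_0}$. Set
\[
g=\bar g=-W(1-\omega),\qquad \omega=\sigma\big(\|y_0-v\|/(2A)\big).
\]
The Hessian has norm at most $\pi^2W/(8A^2)<1$, and $g=0$ for $\|y_0\|\ge3A$. This gives (P1) and the reaches.

Suppose $\|\nabla_{y_0}(q+g)\|<1/2$. If $\omega\ge3/4$, then $\|y_0-v\|\ge4A/3$. This implies $\|y_0\|\ge\sqrt W$ and $\ip{y_0}{y_0-v}\ge0$. The derivative along $y_0/\|y_0\|$ is then at least $1$, a contradiction. Thus $\omega<3/4$. Since $\|\nabla g\|\le3/2$, \eqref{eq:sigma} gives $\omega(1-\omega)\le30/\sqrt W$. Hence $\omega\le120/\sqrt W\le\delta$, which proves (P2) and (P3).

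The answer to a query $(y,\theta)$ is determined by $\ip{y_0}{v}$ and $\ip{\theta_0}{v}$. Reveal both numbers. For $k\le n_0/2$ queries, orthonormalize the measured vectors in order, and pad them to exactly $2k$ directions. Given the coordinates revealed so far, the rest of $v$ is uniform on a sphere in the orthogonal complement. So the $2k$ revealed coordinates have the same law as $2k$ fixed coordinates of $v$. The projection $\Pi$ onto their span therefore satisfies $\E\|\Pi v\|^2=2kA^2/n_0$.

A query in the target has $\omega<2\delta\le1/4$, so $\|y_0-v\|<2A/3$. As $y_0$ lies in the span, this forces $\|\Pi v\|^2>A^2/2$, an event of probability at most $4k/n_0$. Taking $k=b(t-1)<n_0/400$ gives $\Pr(\tau<t)\le1/100$, and (P4) follows. \hfill$\square$

\begin{lemma}\label{lem:nest}\textbf{(Nesting)}
Consider a $(W,t,\eta)$-puzzle with $\eta\le1$, and put $M=W^{1/32}$. Let $\xi$ be one of the blocks $y_1,\dots,y_{33}$, different from the top block. Suppose that $\xi$ has reach $\sqrt W$, that its radius $a$ in $q$ lies in $[M,\sqrt W]$, and that $M^{m/2}\ge btM^2$.

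Then there is an $(MW,\,Jt,\,\eta+C/M)$-puzzle with top block $\xi$, where $J$ is an integer with $(1-4M^{-1/2})M\le J\le M$. In the new puzzle, $\xi$ has radius $\sqrt{MW}$ and reach $MW$. Every other block keeps its radius and reach.
\end{lemma}

\noindent\emph{Proof of Proposition \ref{prop}.} Choose $K\ge0$ so that $W_0=W^{(32/33)^K}$ lies in $[W_*,W_*^{33/32})$. Put $M_k=W_k^{1/32}$ and $W_{k+1}=M_kW_k$, so that $W_K=W$. Start from Lemma~\ref{lem:base} with parameter $W_0$. Pass from level $k$ to level $k+1$ by Lemma~\ref{lem:nest}, using the block $j\in\{1,\dots,33\}$ with $j\equiv k+1\pmod{33}$. We check the hypotheses.

If $k\le32$, this block has not been used, so it has reach $0$ and radius $\sqrt{W_0}$. If $k\ge33$, it was last the top block at level $k-32$, so it has reach $W_{k-32}$ and radius $\sqrt{W_{k-32}}$. Now $1/3<(32/33)^{32}<1/2$. In both cases, therefore, the reach is at most $\sqrt{W_k}$ and the radius lies in $[W_k^{1/6},W_k^{1/2}]$.

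Next, $t_k\le t_0W_k\le nM_k^{32}$ and $bn\le4^n$. For $n\ge10^4$ we have $m/2-34\ge n/300$. Hence $M_k^{m/2}\ge bt_kM_k^2$ as soon as $M_0\ge4^{300}$.

Finally, $\sum_kM_k^{-1/2}\to0$ as $W_*\to\infty$, uniformly in $K$. So all $\eta_k\le1/50$, and
\[
t:=t_K\ge\frac{t_0W}{2W_0}\ge c_1\lceil n/b\rceil W .
\]

Let $h=q+g$ at level $K$. Part (a) follows from (P1), $q\ge q(0)=0$, and $a_j\ge\sqrt{W_*}$. All $34$ blocks have reach $W$ and radius at most $\sqrt W$. With \eqref{eq:grad}, this gives $\ip{\nabla q}{y}\ge\|y\|-34\sqrt W$ and $|\ip{\nabla g}{y}|\le68W^{3/2}$, which proves (b).

Since $q$ is known, querying $h$ is equivalent to querying $g$. By (P2), any point with $\|\nabla h\|<1/4$ is in the target. By (P4) and Markov's inequality for $t-\min\{\tau,t\}$, we have $\Pr(\tau\le t/2)\le2\eta_K\le1/25$. Conditioning on the seed extends this to randomized algorithms and proves (c). \hfill$\square$

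\section{Proof of Lemma \ref{lem:nest}}\label{app:D}

In block $\xi$ we dig a valley made of about $M$ wide rooms joined by narrow corridors. Almost every room holds an independent copy of the old puzzle. Until that copy is solved, the floor slopes toward the center of the room. Afterward it slopes toward a hidden exit. Just inside the exit, $g$ is replaced by $\bar g$, which prevents stationary points on the ridge between consecutive rooms.

\subsection{Construction}
Recall that $W=M^{32}$ and $\delta=M^{-1/2}$. Put $W^+=M^{33}$, $\delta^+=M^{-33/64}$, and
\[
\rho=M^{17},\quad r=M^{18},\quad R=M^{19},\quad S=M^{20},\quad Z=M^{31},\quad
I=\lfloor M\rfloor-4,\quad J=\lfloor(1-3\delta^+)M\rfloor .
\]
Then $J\le I$, $J+4\le(1-2\delta^+)M$, and $J$ lies in the stated range.

Write $\xi=(s,x)\in\R\times\R^m$. Let $c_0=0$. Draw $c_1,\dots,c_I$ uniformly from the ball of radius $R$ in $\R^m$, and $o_0,\dots,o_I$ uniformly from the ball of radius $r/2$. Draw copies $(g_i,\bar g_i)$ of the old pair for $0\le i<J$. All draws are independent. Set
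\[
s_i=5iS,\qquad \xi_i=(s_i,c_i),\qquad e_i=c_i+o_i,\qquad
\lambda_{i,k}(s)=\sigma\Big(\frac{s-s_i}{S}-k\Big)\quad(k=1,2,3).
\]
We write $y-\xi_i$ for the shift of $y$ by $-\xi_i$ in block $\xi$.

\textbf{Floors.} For $0\le i\le I$ define
\[
p_i(\xi)=\psi_\rho(x-e_i)+10S-(s-s_i),\qquad \bar V_i=-(i+1)(W+Z)+p_i .
\]
Indices $i\ge J$ are \emph{unlocked}. For them set $V_i=\bar V_i$, $\chi_i\equiv1$ and $g_i=\bar g_i\equiv0$. Indices $i<J$ are \emph{locked}. For them, with $u$ the old top block, set
\begin{align*}
\chi_i(u)&=\sigma\Big(\frac{-(1-2\delta)W-\bar g_i(u)}{\delta W}\Big),\\
V_i&=-(i+1)(W+Z)+(1-\lambda_{i,2})\,g_i(y-\xi_i)+\lambda_{i,2}\,\bar g_i(u)+(1-\chi_i)\,\psi_a(\xi-\xi_i)+\chi_i\,p_i .
\end{align*}
By (P1), for locked $i$ we have $\chi_i>0$ exactly when $y-\xi_i$ is in the target of $g_i$. In that case $g_i(\cdot-\xi_i)=\bar g_i$ near $y$. Also, $\nabla\chi_i=0$ wherever $\chi_i=0$.

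\textbf{The valley.} Let $\beta(z)=1-\sigma(\|z\|-1)$. This bump equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. Define $B(\xi)\in[0,1]$ and $V(y)$ by the following table, where $0\le i<I$.
\[
\begin{array}{llll}
\text{region}&\text{range of }s&B&V\\\hline
\text{entrance}&s\le-S&\sigma(s/S+2)\,\beta(x/r)&V_0\\[1mm]
\text{room }i&[s_i-S,\,s_i+3S]&(1-\lambda_{i,1})\beta\big(\frac{x-c_i}{r}\big)+\lambda_{i,1}\beta\big(\frac{x-e_i}{\rho}\big)&V_i\\[1mm]
\text{corridor }i&[s_i+3S,\,s_i+4S]&\beta\big(\frac{x-\hat c(s)}{\hat r(s)}\big)&(1-\lambda_{i,3})V_i+\lambda_{i,3}V_{i+1}\\[1mm]
\text{end}&s\ge s_I-S&\sigma\big(\frac{s_I-s}{S}\big)\,\beta\big(\frac{x-c_I}{r}\big)&V_I
\end{array}
\]
In corridor $i$, $\hat c=(1-\lambda_{i,3})e_i+\lambda_{i,3}c_{i+1}$ and $\hat r=(1-\lambda_{i,3})\rho+\lambda_{i,3}r$. Since $\sigma'(0)=\sigma'(1)=0$, the pieces join to functions with locally Lipschitz gradients.

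Let $Q=\psi_{\sqrt{W^+}}(\xi)$, and obtain $q^+$ from $q$ by replacing $\psi_a(\xi)$ with $Q$. Define
\[
E=V-Q,\qquad g^+=BE .
\]
Define $\bar g^+$ in the same way with every $V_i$ replaced by $\bar V_i$. It depends only on $\xi$.

Where $B>0$ we have $\|x\|\le2R$ and $\|\xi\|\le CMS\le W$, so $\xi$ has reach $W^+$. In any other block, the new partial gradients are linear combinations of those of the $g_i$ and $\bar g_i$. Hence the other reaches are preserved.

\subsection{Range and Smoothness: (P1)}
We work on $\{B>0\}$. Wherever $V_i$ is used, $|s-s_i|\le4S$, and so
\[
0\le\psi_a(\xi-\xi_i)\le5S\le p_i\le15S .
\]
Using $MZ=W$ and $0\le Q\le W$, we obtain
\begin{equation}\label{eq:range}
V_i\le\bar V_i,\qquad -MW\le E\le-W,\qquad -3W\le V_{i+1}-V_i\le-Z/2\ \text{ in corridor }i .
\end{equation}
The same bounds hold with all indices unlocked. Thus $-W^+\le g^+\le\bar g^+\le0$. Moreover,
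\begin{equation}\label{eq:shallow}
g^+\ge-(J+4)W\ge-(1-2\delta^+)W^+\qquad\text{for }s\le s_J-S .
\end{equation}
So the new target lies in $\{s>s_J-S\}$, where $g^+=\bar g^+$.

It remains to bound Hessians almost everywhere. Since $\|\hat c'\|+|\hat r'|\le C/M$ and $\|\hat c''\|+|\hat r''|\le C/S$, we have $\|\nabla B\|\le C/\rho$ and $\|\nabla^2B\|\le C/\rho^2$. By \eqref{eq:grad},
\[
\|\nabla\chi_i\|\le\frac{C}{\delta\sqrt W},\qquad\|\nabla^2\chi_i\|\le\frac{C}{\delta^2W},\qquad\|\nabla E\|\le C\sqrt W .
\]
The Hessian of $E$ is a convex combination of Hessians of the $g_i$ and $\bar g_i$, plus terms of total norm at most
\[
C\Big(\frac1a+\frac1\rho+\frac1{\sqrt{W^+}}+\frac W{S^2}+\frac{\sqrt W}S+\frac{S}{\delta^2W}+\frac1{\delta\sqrt W}\Big)\le\frac CM .
\]
The first three terms come from the functions $\psi$, the next two from the $\lambda_{i,k}$, and the last two from the $\chi_i$. Therefore
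\[
\|\nabla^2g^+\|\le1+\eta+\frac CM+\frac{C\sqrt W}{\rho}+\frac{CMW}{\rho^2}\le1+\eta+\frac{C}{M}.
\]
On $\{B=0\}$ the gradient vanishes, so the Hessian vanishes almost everywhere there. The same computation applies to $\bar g^+$. This proves (P1).

\subsection{Location of Stationary Points: (P2) and (P3)}
Let $H=q^++g^+$, and fix a point with $\|\nabla H\|<1/4$. We show that it lies in the end region and has $B\ge1-8M^{-12}$. This gives
\[
g^+\le-(1-8M^{-12})(M-4)W\le-(1-\delta^+)W^+,
\]
which is (P2). Except when treating a locked index, the argument uses only $\|\nabla_\xi H\|<1/2$. Applied with all indices unlocked, it therefore also proves (P3). Throughout we use
\begin{equation}\label{eq:dH}
\nabla_\xi H=(1-B)\nabla Q+B\nabla_\xi V+E\nabla B .
\end{equation}

\textbf{Step 1: outside the valley, and room centers.} We have $B=1$ for $\|\xi\|\le r$. So if $B=0$, then $\nabla B=0$ and $\|\nabla_\xi H\|=\|\nabla Q\|=1$. Hence $B>0$.

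Suppose that $i$ is locked, $\|\xi-\xi_i\|\le\sqrt W$, and $\chi_i=0$. Then $B=1$ and $\lambda_{i,2}=0$ nearby, so $\nabla H(y)=\nabla(q+g_i)(y-\xi_i)$. The old (P2) and (P1) give $\chi_i=1$, a contradiction.

Thus every locked $i$ has $\|\xi-\xi_i\|>\sqrt W$ or $\chi_i>0$. In the first case $\nabla_\xi g_i(y-\xi_i)=0$ by the reach assumption. In the second it vanishes because $g_i=\bar g_i$ locally. Consequently $\|\nabla_xV\|\le1$. Outside the corridors we also have
\begin{equation}\label{eq:ds}
\partial_sV=\lambda_{i,2}'\,(\bar g_i-g_i)+(1-\chi_i)\,\partial_s\psi_a(\xi-\xi_i)-\chi_i ,
\end{equation}
where the first term is nonnegative.

In a corridor, let $D$ denote differentiation in $\xi$ along the vector $(1,\ \hat c'+\hat r'(x-\hat c)/\hat r)$. This vector is within $C/M$ of $(1,0)$. We have $DB=0$ and $|DH|\le0.6$.

\textbf{Step 2: $B$ is close to $0$ or $1$.} By \eqref{eq:dH} and $|E|\ge W$, we have $\|\nabla_xB\|\le2/W$. In a corridor, or in room $i$ with $s\notin(s_i+S,s_i+2S)$, the function $B$ is a single bump in $x$ with scale at most $r$. There \eqref{eq:sigma} gives $B(1-B)\le r\|\nabla_xB\|\le2M^{-14}$.

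In the remaining regions $|\partial_sV|\le1$ by \eqref{eq:ds}, so also $|\partial_sB|\le2/W$. There either $B$ or $1-B$ is locally a product $v(s)\omega(x)$ of functions with values in $[0,1]$, satisfying
\[
|v'|\ge v(1-v)/S,\qquad\|\nabla\omega\|\ge\omega(1-\omega)/S .
\]
This is clear in the entrance and the end. In room $i$, we have $B=(1-\lambda_{i,1})\beta((x-c_i)/r)$ if $\|x-c_i\|>3r/4$, and $1-B=\lambda_{i,1}(1-\beta((x-e_i)/\rho))$ if $\|x-c_i\|<r$. Hence
\[
B(1-B)=v\omega(1-v\omega)\le v\omega(2-v-\omega)\le S\big(|\partial_sB|+\|\nabla_xB\|\big)\le4M^{-12}.
\]
In all cases, $\min\{B,1-B\}\le8M^{-12}$.

\textbf{Step 3: $B$ is not close to $0$.} Suppose $B\le8M^{-12}$.

If $s\le S$, then $\ip{\nabla B}{\xi}\le0$, $\|\xi\|>r$ and $\|\nabla_\xi V\|\le2$. By \eqref{eq:dH}, the derivative of $H$ along $\xi/\|\xi\|$ is at least $1-3B$.

If $s\ge S$, then $\partial_sQ\ge0.99$. In a room or the end, $\partial_sB\le0$ and $\partial_sV\ge-1$, so $\partial_sH\ge0.9$. In a corridor, Step 2 gives $B\le4M^{-14}$, while $|DV|\le CW/S=CM^{12}$. So $DH\ge0.9$.

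Each case is a contradiction. Hence $B\ge1-8M^{-12}$. It remains to exclude room $i$ and corridor $i$. We treat the entrance as part of room $0$.

\textbf{Step 4: the old top block.} We claim that $\chi_i=1$ if the point is in corridor $i$, or if it is in room $i$ with $\chi_i>0$.

In the corridor, write $\lambda=\lambda_{i,3}$. Then
\begin{equation}\label{eq:corr}
DH=(1-B)DQ+B\big[\lambda'(V_{i+1}-V_i)+(1-\lambda)DV_i+\lambda DV_{i+1}\big].
\end{equation}
Here $|DV_i|\le2$. Also $DV_{i+1}\le-0.9$, because $s\le s_{i+1}-S$ and $\|x-c_{i+1}\|\le3S/M$. From $DH\ge-0.6$ and \eqref{eq:range} we get $\lambda'Z/2\le3$. By \eqref{eq:sigma},
\[
\lambda(1-\lambda)=(S\lambda'/\pi)^2\le4M^{-22}.
\]
If $\lambda\ge1-8M^{-22}$, then \eqref{eq:corr} gives $DH\le-0.8$, which is impossible. So $\lambda\le8M^{-22}$. In the room case, put $\lambda=0$.

The claim is trivial for unlocked $i$. For locked $i$, in both cases $V_i$ depends on $u$ only through $\bar g_i$ to first order, and
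\[
\nabla_uV_i=\big(1+\mathcal O(S/(\delta W))\big)\nabla\bar g_i .
\]
It follows that
\[
\nabla_uH=\nabla_uq+\kappa\nabla\bar g_i+\zeta,\qquad|\kappa-1|\le C/M,\qquad\|\zeta\|\le C\lambda\sqrt W\le C/M .
\]
Since $\|\nabla_uq\|\le1$, we obtain $\|\nabla_u(q+\bar g_i)\|\le(1/4+C/M)/\kappa<1/2$. The old (P3) now gives $\chi_i=1$, as claimed.

In the corridor, $\chi_i=1$ implies $DV_i\le-0.9$. Then \eqref{eq:corr} gives $DH\le-0.8$, a contradiction. So the corridors are excluded, and in room $i$ we have $\chi_i\in\{0,1\}$.

\textbf{Step 5: rooms.} Suppose $\chi_i=0$. By Step 1, $\|\xi-\xi_i\|>\sqrt W\ge a$.
\begin{itemize}
\item If $s\le s_i+S$, then $\nabla_\xi V$ is the unit vector along $\xi-\xi_i$, and $\ip{\nabla B}{\xi-\xi_i}\le0$. The derivative of $H$ along this vector is at least $2B-1$.
\item If $s\ge s_i+S$, then $\partial_sB\le0$, and $\partial_sV\ge0.99$ by \eqref{eq:ds}. Hence $\partial_sH\ge0.9$.
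\end{itemize}
Suppose instead $\chi_i=1$. Then $g_i=\bar g_i$ at the point, so $\nabla_\xi V=(-1,\nabla\psi_\rho(x-e_i))$.
\begin{itemize}
\item If $\|x-e_i\|\ge\rho$, then $\ip{\nabla_xB}{x-e_i}\le0$. This is clear for the bump centered at $e_i$. The bump centered at $c_i$ has nonzero gradient only where $\|x-c_i\|\ge r\ge\|e_i-c_i\|$, and there $\ip{x-c_i}{x-e_i}\ge0$. So the derivative of $H$ along $(0,x-e_i)/\|x-e_i\|$ is at least $2B-1$.
\item If $\|x-e_i\|<\rho$, then both bumps equal $1$, so $\partial_sB\ge0$. Hence $\partial_sH\le1-2B$.
\end{itemize}
All four cases contradict $\|\nabla_\xi H\|<1/2$. This proves (P2) and (P3).

\subsection{Query Cost: (P4)}
Fix a deterministic algorithm. We run it against a simulated oracle in phases $i=0,\dots,J-1$. Let
\[
B_i=B\ \text{ for }s\le s_i+S,\qquad B_i=(1-\lambda_{i,1})\,\beta\big((x-c_i)/r\big)\ \text{ for }s\ge s_i+S .
\]
Then $B_i$ is continuously differentiable, $B_i\le B$, and $B_i=0$ for $s\ge s_i+2S$. In phase $i$, queries are answered according to $B_iE$. The phase ends after its first round containing a query for which $y-\xi_i$ is in the target of $g_i$. Let $\tau_i$ be its number of rounds, with $\tau_i=\infty$ if it never starts or never ends.

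\textbf{Each phase is long.} Let $\mathcal F_i$ be generated by $c_0,\dots,c_i$, by $o_0,\dots,o_{i-1}$, and by the pairs with index below $i$. Everything that happens before phase $i$ is $\mathcal F_i$-measurable.

Before the last round of phase $i$, every query has $\chi_i=0$ and $\nabla\chi_i=0$. Also $B_i\lambda_{i,2}\equiv0$. So the answer to $(y,\theta)$ can be computed from $\mathcal F_i$ and the single query $(y-\xi_i,\theta)$ to $g_i$. Since $g_i$ is independent of $\mathcal F_i$, the old (P4) gives
\begin{equation}\label{eq:phase}
\E\min\{\tau_i,t\}\ge(1-\eta)t .
\end{equation}
The same reasoning shows that $\mathcal F_i$ and $g_i$ determine which rounds belong to phase $i$ and all queries in them, including those of its last round.

\textbf{The simulation is rarely wrong.} Call a query in phase $i$ \emph{bad} if $B\ne B_i$ at its point. At any other query, the nonnegative function $B-B_i$ vanishes together with its gradient, so the simulated answer is correct.

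Condition on $\mathcal F_i$ and $g_i$. A given query $(s,x)$ of phase $i$ is then fixed, while $o_i,c_{i+1},o_{i+1},\dots$ keep their independent uniform laws. Its coordinate $s$ determines which of the following events is necessary for it to be bad.
\begin{itemize}
\item In room $i$, we need $\|x-e_i\|<2\rho$. This has probability at most $(4/M)^m$.
\item In room $j>i$, or in the end with $j=I$, we need $\|x-c_j\|<2r$. This has probability at most $(2/M)^m$.
\item In corridor $j\ge i$, with $\lambda=\lambda_{j,3}(s)$, we need
\[
\|x-(1-\lambda)(c_j+o_j)-\lambda c_{j+1}\|<2\hat r\le\frac4M\max\{(1-\lambda)r,\ \lambda R\}.
\]
Use the randomness of $o_j$ if the first term attains the maximum, and that of $c_{j+1}$ otherwise. The probability is at most $(8/M)^m$.
\end{itemize}
A union bound over rounds and query slots shows that a bad query occurs in the first $Jt$ rounds with probability at most
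\[
bJt\,(8/M)^m\le bt\,M^{1-m/2}\le1/M .
\]

If none occurs, the true and simulated runs agree through round $\min\{Jt,\sum_i\tau_i\}$. Each query in those rounds has $B=0$ or $s\le s_J-S$, so by \eqref{eq:shallow} it misses the new target. The true hitting time $\tau^+$ then satisfies $\min\{\tau^+,Jt\}\ge\sum_i\min\{\tau_i,t\}$. With \eqref{eq:phase}, we conclude that
\[
\E\min\{\tau^+,Jt\}\ge(1-\eta-1/M)\,Jt .
\]
This proves (P4) and completes the proof of Lemma~\ref{lem:nest}. \hfill$\square$

\end{document}
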